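# Zero-Latency Capacity of a Quantum Switch with Finite End-Node Memory: Stabilizer and Local Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quantum switch can answer requests with zero average latency by distributing entanglement in advance, but the known protocols keep an unbounded stock for every pair of end nodes. We ask which rates can be served with vanishing latency when each of $K$ end nodes has $M$ qubits and the stock may be a multipartite state. Requests are Poisson, the switch acts once per slot, and the end nodes have ideal, instantaneous local operations and classical communication. We treat stabilizer protocols and local protocols. The latter use arbitrary states and operations, but serve each request with a small set of nodes chosen on its arrival.

For $M\ge K^\gamma$, fixed link rates and sets of bounded size, we determine the capacity region of both classes up to a factor $1-\epsilon$ in rate and a polylogarithmic factor in memory. It is the usual region with one more inequality, on path lengths in graphs of degree about $M$, and stored EPR pairs attain it. For identical links and $M=K^\gamma$, with $1/\gamma>1$ not an integer, the fraction of the usual region that can be guaranteed tends to $1/\lceil1/\gamma\rceil$. This limit holds for stabilizer protocols, for local protocols with $K^{o(1)}$ nodes per request, and, when $\gamma>1/2$, for all protocols.

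**Index Terms**—quantum switch, entanglement distribution, multipartite entanglement, latency

## I. Introduction

Entanglement, unlike a data packet, can be sent before anyone asks for it. Dai, Rinaldi and Towsley [1] made this precise for a quantum switch, the center of a star network that connects $K$ end nodes by entanglement swapping. They found the rates that the switch can stably support, and showed that the whole interior of this region can be served with zero average latency. Their protocols do so by building up Einstein–Podolsky–Rosen (EPR) pairs between every two end nodes that may ask for one. The analysis assumes unlimited memory, and they leave finite memory open.

A node with fewer than $K-1$ qubits cannot hold a pair for every partner. One remedy is to store pairs on a sparse graph and swap along paths, so that each request consumes several pairs. Another is to store a multipartite state. With one qubit per node, a GHZ state can yield an EPR pair between any two nodes, and graph states offer more flexibility still. In either case, the switch must replace whatever a request destroys. This raises two questions. Which rates can be served at once with $M$ qubits per node? Can multipartite entanglement serve more than stored EPR pairs can?

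In a classical network, counting the nodes within a given distance bounds the length of routes. That argument is unavailable here, because a multipartite state has no edges and its use need not follow a path. We show that every state nevertheless has a sparse graph whose distances bound, from below, the entanglement destroyed when a few nodes extract a pair. Our contributions are as follows.

- We characterize the capacity region at vanishing latency for stabilizer protocols and for local protocols with boundedly many nodes per request. For $M\ge K^\gamma$ and fixed link rates, the bounds match up to $1-\epsilon$ in rate and a polylogarithmic factor in memory (Theorem 1).
- We design a protocol that attains the region with stored EPR pairs, given the request rates. Within these margins and classes, multipartite states give no advantage for any traffic pattern.
- For identical links and $M=K^\gamma$, with $1/\gamma>1$ not an integer, the guaranteed fraction of capacity is the staircase $1/\lceil1/\gamma\rceil$. The converse covers stabilizer protocols and local protocols with $K^{o(1)}$ nodes per request (Theorem 2).
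- With no restriction on the protocol, $M=o(K)$ asymptotically forfeits half of the capacity under uniform traffic (Theorem 3). This is tight for $M=K^\gamma$ with $1/2<\gamma<1$.

We do not settle the staircase for unrestricted protocols when $\gamma\le1/2$.

## II. Background

Logarithms are to base 2. An EPR pair is the state $|\Psi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. If consecutive nodes of a path share EPR pairs, Bell measurements at the interior nodes produce one EPR pair between its ends. This is an instance of local operations and classical communication (LOCC).

We write $S$ for the von Neumann entropy, $S(A|B)=S(AB)-S(B)$, and $I(A;B|R)=S(A|R)-S(A|BR)$. We use the following standard facts [17], [18].

**(F1)** In a pure state, complementary systems have equal entropy. The quantity $I(A;B|R)$ is nonnegative, obeys the chain rule, and does not increase when part of $A$ or $B$ is discarded. For disjoint systems, $S(A|B)+S(A|C)\ge0$.

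**(F2)** Suppose node $k$ performs a measurement with outcome $y$. For a set $Z$ of other nodes, the Holevo information $\chi(Z)=S(Z)-\mathbb E\,S(Z)_y$ is nonnegative and nondecreasing in $Z$. It vanishes only if the state of $Z$ does not depend on $y$.

**(F3)** If qubits $a,b$ have fidelity $F=\langle\Psi|\rho_{ab}|\Psi\rangle$, then $-S(a|b)$ and $-S(b|a)$ are at least $1-4\sqrt{1-F}$. Indeed, twirling and concavity give $S(a|b)\le H_2(x)+x\log3-1$ with $x=1-F$, and the binary entropy satisfies $H_2(x)\le2\sqrt x$.

**(F4)** Stabilizer operations are preparation of $|0\rangle$, Clifford gates, Pauli measurements, discarding, and classical control. Subsystems of a pure stabilizer state have integer entropies. When a fixed circuit of Clifford gates and Pauli measurements acts on such a state, the results for different outcomes differ only by a Pauli operator.

## III. Related Work

Quantum switches have been analyzed with saturated demand [2], with queued requests [1], with decoherence [3], and with limited memory at the switch [4], [5]. Hu et al. [6] determine the switch memory needed to distribute a graph state. Our constraint is different: it is the memory of the end nodes, which matters because requests may not wait. The closest result is the zero-latency theorem of [1], to which we add finite memory and converse bounds.

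Routing over previously stored EPR pairs is studied in [7], [8], and multipartite stock in [9], [10]. Bravyi, Sharma, Szegedy and de Wolf [11] construct states from which any $k$ disjoint pairs can be extracted. They also prove that pairing up all $K$ nodes needs $\Omega(\log\log K)$ qubits per node. Their bounds concern one use of a state, whereas ours concern the rate at which it must be restored. Miguel-Ramiro, Mor-Ruiz and Dür [12] propose a distributed switch with $O(\log K)$ qubits per node that consumes about $\frac12\log K$ pairs per request. Corollary 1 shows that, in our model, no stabilizer protocol with this memory improves on that consumption by more than a factor $O(\log\log K)$.

The path-length quantity in our region is the objective of demand-aware network design [13]. Throughputs inversely proportional to a number of hops also arise in reconfigurable networks [14]. Both of those models assume routing along paths, which we do not.

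Several of our tools have precedents. Lemma 2 combines the monotonicity behind squashed entanglement [15] with the tradeoff, due to Linden, Popescu, Schumacher and Westmoreland [16], between entanglement created in a subsystem and entropy lost. The weights in Lemma 3 are Shapley interaction indices [19] of the entropy function. Conditioning until the remaining correlations are small, as in Lemma 5, is familiar from de Finetti theorems [20].

## IV. System Model

The switch is linked to end nodes $\mathcal K=\{1,\dots,K\}$. Time is slotted, and the following events occur.

*Entanglement Generation:* At the start of each slot, link $k$ independently creates an EPR pair between the switch and node $k$ with probability $p_k>0$.

*Entanglement Swapping:* The switch then attempts any number of swaps. An attempt consumes one pair from each of two links $i,j$. With probability $q>0$, independently, it delivers an EPR pair to nodes $i$ and $j$. Link pairs can only be stored, swapped or discarded. The switch is idle for the rest of the slot.

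*Entanglement Request:* Requests for the unordered pairs $\{i,j\}$ arrive as independent Poisson processes in continuous time, with rates $\lambda_{ij}$ per slot. We assume that the total rate is at least one.

The swaps of a slot thus cannot depend on requests that arrive later in it. The stationary protocol of [1] respects this timing, although the on-demand protocols there do not.

| Notation | Definition |
|---|---|
| $r_k$, $r$ | $r_k=qp_k$ and $r=\min_k r_k$ |
| $\lambda_k$, $\lVert\lambda\rVert$ | $\lambda_k=\sum_j\lambda_{kj}$ and $\lVert\lambda\rVert=\sum_{i<j}\lambda_{ij}$ |
| $M$ | Qubits of memory per end node |
| $U(t)$ | Number of waiting requests at the end of slot $t$ |
| $d_G(i,j)$ | Distance in a graph $G$ on $\mathcal K$ |
| $h_D$ | $\lceil\log K/\log D\rceil$, for an integer $D\ge2$ |

### A. System Dynamics

The end nodes start unentangled. At any time they may run a finite LOCC protocol on the qubits delivered to them. These operations are ideal and instantaneous, and qubits do not decohere. Between operations, each end node holds at most $M$ qubits, including its halves of link pairs.

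When a request $\{i,j\}$ arrives, the end nodes run an LOCC protocol that we call its *service*. The service ends either with $i$ and $j$ each handing over one qubit, or with a *miss*. A missed request waits and may be served in a later slot.

**Definition 1.** A *stabilizer protocol* uses only stabilizer operations, with any number of nodes taking part in a service. A protocol is *$s$-local*, where $s\ge2$, if each service acts only on a *coalition* of at most $s$ nodes, including $i$ and $j$. The coalition is chosen before the service begins, from the request, the classical history and fresh randomness.

A local protocol may store any state, use any operations within the coalition, and run any LOCC protocol among all nodes between requests.

### B. Latency and Capacity Region

**Definition 2.** A protocol *$\delta$-supports* $\lambda$ if every pair handed over has fidelity at least $1-\delta$, given the protocol's classical record, and
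$$\limsup_{t\to\infty}\frac1t\sum_{u<t}\mathbb E[U(u)]\le\delta\lVert\lambda\rVert .\tag{1}$$

By Little's law, (1) says that the average latency is at most $\delta$ slots. It also implies that at most a fraction $\delta$ of the requests are missed.

With unlimited memory and swaps, the capacity region is $\Lambda=\{\lambda:\lambda_k\le r_k\ \forall k\}$ [1]. Define
$$L_D(\lambda)=\min_G\sum_{i<j}\lambda_{ij}\,d_G(i,j),\qquad \Lambda(D)=\Big\{\lambda\in\Lambda:\ 2L_D(\lambda)\le\sum_k r_k\Big\},$$
where the minimum is over graphs on $\mathcal K$ of maximum degree at most $D$.

**Theorem 1 (Capacity Region).** Let $\epsilon,\delta\in(0,1)$.

(a) There is an absolute constant $C$ with the following property. If $D\ge2$ is an integer, $\lambda\in(1-\epsilon)\Lambda(D)$, and
$$M\ge\frac{CD}{\delta\epsilon^6r^4}\log^3\frac K{\epsilon\delta r},$$
then $\lambda$ is $\delta$-supported by an $(h_D+1)$-local stabilizer protocol that stores only EPR pairs.

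(b) If $M\ge2$ and an $s$-local protocol $\delta$-supports $\lambda$, then
$$\big(1-\epsilon-5h_M\sqrt\delta\big)^+\lambda\in\Lambda\big((2+s^32^s/\epsilon)M\big).$$
The same holds for every stabilizer protocol, with $s=2h_M+2$.

Fix $\gamma$, $s$, $r$ and $\epsilon$, let $M\ge K^\gamma$, and fix $\delta$ small. The two parts then differ by a factor $1-O(\epsilon)$ in rate and $O(\log^3K)$ in memory. The new inequality constrains only the total load, because relaying can be moved to whichever nodes have spare rate.

For identical links, *uniform traffic at load $\rho$* means $\lambda_{ij}=\rho r/(K-1)$.

**Theorem 2 (Staircase).** Fix $p_k=p$, $q$, and $\gamma\in(0,1)$ with $1/\gamma$ not an integer. Let $M=\lfloor K^\gamma\rfloor$ and $\ell=\lceil1/\gamma\rceil$.

(a) For $\rho<1/\ell$, $\delta>0$ and all large $K$, every $\lambda\in\rho\Lambda$ is $\delta$-supported by an $(\ell+1)$-local stabilizer protocol.

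(b) For $\rho>1/\ell$ there is $\delta>0$ such that, for all large $K$, uniform traffic at load $\rho$ is $\delta$-supported by

- no stabilizer protocol;
- no $K^\sigma$-local protocol, for any fixed $0<\sigma<\frac1{\ell-1}-\gamma$;
- no protocol at all, if $\gamma>1/2$.

Sections V and VI prove Theorem 1(a). Section VII proves Theorem 1(b) and Theorem 2.

## V. Protocol Design

### A. Stock Graph

Let $H_D$ be the generalized de Bruijn graph [21], which joins $x\in\mathbb Z_K$ to $Dx+c$ for $0\le c<D$. Its degree is at most $2D$. From any vertex, $h$ steps reach $D^h$ consecutive residues, so its diameter is at most $h_D$. Hence
$$\Lambda/h_D\subseteq\Lambda(2D).\tag{2}$$

A graph attaining $L_D(\lambda)$ may overload some of its vertices. The next lemma replicates busy vertices and spreads the copies over the nodes, without lengthening any path.

**Lemma 1.** Let $\lambda\in(1-\epsilon)\Lambda(D)$ and $\Gamma\ge1$. There are a graph $G^*$ on $\mathcal K$ of maximum degree $O(D\Gamma/(\epsilon r)^2)$, a set of *heavy* nodes, and a random *route* for each pair, with these properties.

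1. Requests with a heavy endpoint have total rate at most $2h_D\lVert\lambda\rVert/\Gamma$. Their route is the single edge $\{i,j\}$, which need not belong to $G^*$.
2. Every other route is a simple $i$–$j$ path in $G^*$ with at most $h_D$ edges.
3. Route edges incident to node $k$ are requested at total rate at most $(1-\epsilon/2)r_k$.

*Proof:* See Appendix A. ∎

### B. Relay Protocol

Divide time into frames of $\tau$ slots. The protocol tries to keep $2\tau$ EPR pairs on every edge of $G^*$. It asks the switch for pairs by placing *orders*.

*Service:* Each request independently draws its route. If no endpoint is heavy and every edge of the route has stock, the nodes swap along the route and hand over the pair. They then place one refill order per edge. Otherwise the request is missed, and one direct order for $\{i,j\}$ is placed.

*Replenishment:* Batch $f$ consists of the orders placed in frame $f$, plus one order taken at the end of that frame from an overflow queue, if the queue is nonempty. In each slot of frame $f+1$, the switch attempts every unfinished order of batch $f$ once, as long as link pairs from frame $f$ remain for it. A success refills the edge or serves the waiting request. At the end of frame $f+1$, unfinished orders of the batch join the overflow queue, and unused link pairs from frame $f$ are discarded.

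Initially the stock is empty, and the orders that would fill it are in the overflow queue. All pairs have fidelity one. Each node needs at most
$$2\tau(\deg G^*+1)\tag{3}$$
qubits, including its halves of link pairs.

## VI. Latency Analysis

We prove Theorem 1(a) in four steps.

**Step 1**: Bound the probability that a batch is left unfinished.

Let $Z_k(f)$ count the route edges at node $k$ over all requests of frame $f$, missed or not. A direct order uses no node more often than the route does. So batch $f$ has at most $Z_k(f)+1$ orders at $k$. Give each order in the batch an independent geometric number of attempts that it needs to succeed. Call frame $f$ *good* if, for every $k$:

1. $Z_k(f)+1\le(1-3\epsilon/8)r_k\tau$;
2. link $k$ generates at least $(1-\epsilon/8)p_k\tau$ pairs in frame $f$;
3. the orders of batch $f$ at $k$ need at most $(1-\epsilon/8)p_k\tau$ attempts in total.

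In that case the link pairs do not run out and no order needs more than $\tau$ attempts, so the batch is finished.

Let $\mathcal G_f$ contain all randomness of the frames before $f$, including the attempt counts of batch $f-1$. The variable $Z_k(f)$ is independent of $\mathcal G_f$. It is compound Poisson, with jumps at most 2 and mean at most $(1-\epsilon/2)r_k\tau$. If condition 1 holds and condition 3 fails, then $\lfloor(1-\epsilon/8)p_k\tau\rfloor$ trials of success probability $q$ have given fewer than $(1-3\epsilon/8)r_k\tau$ successes. For $\epsilon r\tau\ge16$, Chernoff bounds therefore give an absolute $c>0$ such that
$$\mathbb P[f\text{ is not good}\mid\mathcal G_f]\le\varphi:=3K\exp(-c\epsilon^2r\tau).$$

**Step 2**: Bound the overflow queue.

Let $Q_f$ be its length at the end of frame $f$, just before an order is taken for batch $f$. This is $\mathcal G_f$-measurable. If $Y_f$ orders of batch $f$ are left unfinished, then $Q_{f+1}=(Q_f-1)^++Y_f$.

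The integer $Y_f$ is at most $1+\sum_kZ_k(f)$ and vanishes for good frames. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y_f\mid\mathcal G_f]\le\mathbb E[Y_f^2\mid\mathcal G_f]\le\zeta,\qquad\zeta=O(K^2\tau^2\sqrt\varphi).$$
For $\zeta\le1/4$, we obtain the drift bound
$$\mathbb E[Q_{f+1}^2\mid\mathcal G_f]\le Q_f^2-Q_f+2\zeta Q_f+\zeta\le Q_f^2-Q_f/2+\zeta .$$
Summing over $f$ shows that the long-run average of $\mathbb E[Q_f]$ is at most $2\zeta$.

**Step 3**: Bound the number of misses.

Suppose $Q_{f-1}=0$, and $Z_k(f-1),Z_k(f)\le\tau$ for all $k$. Then each request of frame $f$ finds fewer than $2\tau$ outstanding orders on every edge of its route. It is therefore missed only if it has a heavy endpoint.

The number of arrivals in a frame has second moment at most $(2\tau\lVert\lambda\rVert)^2$. By Lemma 1 and Cauchy–Schwarz, the number $N_f$ of misses in frame $f$ satisfies
$$\mathbb E[N_f]\le\frac{2h_D\tau\lVert\lambda\rVert}\Gamma+2\tau\lVert\lambda\rVert\sqrt{\mathbb E[Q_{f-1}]+2\varphi}.$$

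**Step 4**: Choose the parameters.

During frame $f$, at most $Q_{f-1}+N_{f-1}+N_f$ requests are waiting. By Jensen's inequality, the left side of (1) is at most
$$2\zeta+\lVert\lambda\rVert\Big(\frac{4h_D\tau}\Gamma+4\tau\sqrt{2\zeta+2\varphi}\Big).$$
Take $\Gamma=8h_D\tau/\delta$ and $\tau=\lceil C_1\epsilon^{-2}r^{-1}\log(K/(\epsilon\delta r))\rceil$, with $C_1$ a large absolute constant. Since $\lVert\lambda\rVert\ge1$, the bound is at most $\delta\lVert\lambda\rVert$. The memory (3) is $O(Dh_D\tau^2/(\delta\epsilon^2r^2))$. This proves Theorem 1(a).

## VII. The Cost of Zero Latency

### A. Arbitrary Traffic

We prove Theorem 1(b) in five steps.

**Step 1**: Introduce an entropy budget.

For the analysis, refine every local operation into one with a single Kraus operator per outcome. Measure every discarded or handed-over qubit in the computational basis, and record all outcomes. The protocol ignores the extra outcomes. Given this full record, the qubits of the end nodes, leaving out unswapped link pairs, are in a pure state.

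By (F1) and (F2), no local step increases any $S(k)$ in expectation. A delivered qubit increases $S(k)$ by at most one. In $t$ slots, node $k$ receives at most $r_kt$ qubits in expectation.

Consider a service for $\{i,j\}$ that starts in the pure state $\psi$. We have $S(k)_\psi\le M$ for all $k$. The pair $\{i,j\}$ is independent of $\psi$, with distribution $\lambda_{ij}/\lVert\lambda\rVert$. Define three quantities.

- The *cost* $\Delta$ is the expected decrease of $\sum_kS(k)$ in the service, including the hand-over.
- The number $c_k\ge0$ is the expected decrease of $S(k)$ during the steps of node $k$ itself, before the hand-over.
- The *yield* $e\in[0,1]$ is the expectation of $(1-4\sqrt{1-F})^+$, where $F$ is the output fidelity given the full record. A miss contributes zero.

Since $\sum_kS(k)$ starts at zero and stays nonnegative,
$$\mathbb E\sum\Delta\le t\sum_kr_k,\tag{4}$$
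where the left sum is over the requests of the first $t$ slots. If the protocol $\delta$-supports $\lambda$, then Jensen's inequality and the bound on misses give
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\sum e\ge(1-5\sqrt\delta)\lVert\lambda\rVert.\tag{5}$$

This is all that we use about the switch. The converses therefore also apply to a switch that delivers multipartite states at the rates $r_k$, with stabilizer states in the stabilizer case.

**Step 2**: Charge the nodes that separate $i$ from $j$.

**Lemma 2.** Every service has the following properties.

(a) The hand-over lowers each of $S(i)$ and $S(j)$ by at least $e$ in expectation. Hence $\Delta\ge2e+\sum_kc_k$.

(b) For disjoint sets of nodes $A\ni i$, $B\ni j$ and $R$,
$$\sum_{k\notin A\cup B}c_k\ge2e-I(A;B|R)_\psi .$$

*Proof:* See Appendix B. ∎

**Step 3**: Associate a graph with the stored state.

For distinct nodes $a,b$, let $R_u$ contain each other node independently with probability $u$. Define
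$$w(a,b)=\int_0^1\mathbb E\,I(a;b|R_u)_\psi\,du .$$
These weights are symmetric. Order the nodes other than $a$ by independent uniform times in $[0,1]$ and apply the chain rule. This gives
$$\sum_{b\ne a}w(a,b)=I(a;\mathcal K\setminus\{a\})=2S(a)\le2M.\tag{6}$$
Each node thus has few edges of large weight. The next lemma shows that a small coalition must pay for a path of such edges.

**Lemma 3.** Let $\psi$ be a pure state with $S(k)\le M$ for all $k$. There is a graph $G_\psi$, of maximum degree at most $(2+s^32^s/\epsilon)M$ and diameter at most $h_M$, with the following property. Every service for any pair $\{i,j\}$, with a coalition of at most $s$ nodes, satisfies
$$\Delta\ge2(e-\epsilon)\,d_{G_\psi}(i,j).\tag{7}$$

*Proof:* See Appendix C. ∎

**Step 4**: Reduce stabilizer services to local ones.

**Lemma 4.** For a stabilizer service on a pure stabilizer state $\psi$, the pair $(\Delta,e)$ is a convex combination of the pairs $(\Delta',e')$ of services on $\psi$ whose coalitions have at most $\Delta'+2$ nodes.

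*Proof:* See Appendix D. ∎

A component with $\Delta'\ge2h_M$ satisfies (7) trivially. Every other component has a coalition of at most $2h_M+2$ nodes. Since (7) is linear in $(\Delta,e)$, it holds for all stabilizer services, with $s=2h_M+2$.

**Step 5**: Sum over the requests.

Let $D=(2+s^32^s/\epsilon)M$. By (7) and the diameter bound,
$$\Delta\ge2(1-\epsilon)\,d_{G_\psi}(i,j)-2h_M(1-e).$$
The request is independent of $\psi$, so the conditional mean of $d_{G_\psi}(i,j)$ is at least $L_D(\lambda)/\lVert\lambda\rVert$. Using (4), (5) and $L_D(\lambda)\ge\lVert\lambda\rVert$, we get
$$\sum_kr_k\ge2\big(1-\epsilon-5h_M\sqrt\delta\big)L_D(\lambda).$$

It remains to bound $\lambda_k$. By (1), $\liminf_t\mathbb E[U(t)]/t=0$. Along a subsequence, node $k$ therefore hands over $\lambda_kt-o(t)$ qubits in expectation. Lemma 2(a) applies to late hand-overs too, so each lowers $S(k)$ by at least $1-4\sqrt\delta$ on average. Thus $(1-4\sqrt\delta)\lambda_k\le r_k$, which completes the proof of Theorem 1(b).

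### B. Uniform Traffic

The factor $2^s$ in Lemma 3 is too large for big coalitions. For uniform traffic it suffices to count the nodes that can be reached cheaply, and this loses only a factor $s$ per hop.

**Lemma 5.** Let $\psi$ be a pure state with $S(k)\le M$ for all $k$, and let $\ell\ge1$ be an integer. For each node $i$ there is a set $X\ni i$ with $|X|\le(1+sM/\epsilon)^{\ell-1}$ and the following property. For $j\notin X$, every service for $\{i,j\}$ with a coalition of at most $s$ nodes has $\Delta\ge2\ell(e-\epsilon)$.

*Proof:* Let $X_0=\{i\}$. Given $X_{t-1}$, build a set $R_t$, starting from the empty set. As long as some set $B$ of at most $s$ nodes outside $X_{t-1}\cup R_t$ has $I(X_{t-1};B|R_t)>2\epsilon$, add $B$ to $R_t$.

Each addition raises $I(X_{t-1};R_t)$ by more than $2\epsilon$, and this quantity never exceeds $2M|X_{t-1}|$. Hence $|R_t|\le sM|X_{t-1}|/\epsilon$. Put $X_t=X_{t-1}\cup R_t$ and $X=X_{\ell-1}$.

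Let $j\notin X$, and let $T$ be the coalition. Apply Lemma 2(b) with $A=X_{t-1}$, $B=T\setminus X_t$ and $R=R_t$. The stopping rule gives $I(A;B|R)\le2\epsilon$, and $c_k=0$ outside $T$. Therefore $\sum_{k\in R_t}c_k\ge2(e-\epsilon)$. The sets $R_1,\dots,R_{\ell-1}$ are disjoint, so Lemma 2(a) finishes the proof. ∎

**Theorem 3.** Suppose the links are identical and a protocol $\delta$-supports uniform traffic at load $\rho$.

(a) For every protocol,
$$\rho\Big(2-10\sqrt\delta-\frac M{K-1}\Big)\le1 .$$

(b) For an $s$-local protocol, every integer $\ell\ge1$ and every $\epsilon>0$,
$$\rho\,\ell\Big(1-5\sqrt\delta-\epsilon-\frac{(1+sM/\epsilon)^{\ell-1}}K\Big)\le1 .$$
The same holds for every stabilizer protocol, with $s=2\ell+2$.

*Proof:* Here $\lVert\lambda\rVert=\rho Kr/2$ and $\sum_kr_k=Kr$.

For (a), apply Lemma 2 with $A=\{i\}$ and $B=\{j\}$, and average over $R=R_u$ and $u$. This gives $\Delta\ge4e-w(i,j)$. By (6), the mean of $w(i,j)$ over a uniform pair is at most $2M/(K-1)$. Now use (4) and (5).

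For (b), orient the request at random. Given $\psi$ and $i$, the node $j$ lies in the set $X$ of Lemma 5 with probability $(|X|-1)/(K-1)\le|X|/K$. In all cases, $\Delta\ge2\ell(e-\epsilon-\mathbf 1\{j\in X\})$. By Lemma 4 this also holds for stabilizer services with $s=2\ell+2$, because components with $\Delta'\ge2\ell$ satisfy it trivially. Again use (4) and (5). ∎

Part (a) shows that, for every protocol, approaching full load as $\delta\to0$ requires about $K$ qubits per node.

*Proof of Theorem 2:* For (a), let $D=\lceil K^{1/\ell}\rceil$, so that $h_D\le\ell$. By (2), $\rho\Lambda\subseteq\rho\ell\,\Lambda(2D)$. Since $\gamma>1/\ell$, the memory condition of Theorem 1(a) holds for large $K$.

For (b), choose $\epsilon$ and $\delta$ with $\rho\ell(1-5\sqrt\delta-\epsilon)>1$. For constant $s$ and for $s\le K^\sigma$, we have $(1+sM/\epsilon)^{\ell-1}=o(K)$, so Theorem 3(b) is violated for large $K$. If $\gamma>1/2$, then $\ell=2$ and $M=o(K)$, so Theorem 3(a) is violated. ∎

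**Corollary 1.** Fix identical links and $\delta\le1/400$, and let $K$ be large. A stabilizer protocol can $\delta$-support uniform traffic only at loads
$$\rho\le\frac{4\log(17M\log K)}{\log(K/4)} .$$
For $\log^4K\le M\le K$, the largest load that stabilizer protocols can $\delta$-support is $\Theta(\log M/\log K)$.

*Proof:* In Theorem 3(b), take $\epsilon=1/4$ and $\ell=1+\lfloor\log(K/4)/\log(17M\log K)\rfloor$. Then $\ell\le\log K$ and $1+sM/\epsilon\le17M\log K$, so $\rho\le4/\ell$. The matching lower bound follows from (2) and Theorem 1(a), with $D$ of order $M/\log^3K$. ∎

### C. Serving Requests in Groups

One might hope to gain by coding across requests that arrive close together. Suppose the requests of each slot are cut into groups of at most $n$ consecutive requests, independently of their endpoints. Each group is revealed at once and served by a single LOCC protocol, and the wait within a group is not charged.

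**Proposition 1.** Suppose the protocol is a stabilizer protocol, or each group of $m$ requests is served by a coalition of at most $sm$ nodes. Then Theorem 3(b) holds with $(1+sM/\epsilon)^{\ell-1}$ multiplied by $n$.

*Proof:* See Appendix E. ∎

In particular, groups of size $K^{o(1)}$ do not change the staircase for these protocols.

## VIII. Conclusion

For stabilizer and local protocols, zero latency with finite end-node memory has a price in throughput, and the price is a path length. Every stored state has a sparse graph whose distances bound the cost of serving a request, and stored EPR pairs meet this bound within the margins of Theorem 1. For identical links and $K^\gamma$ qubits per node, with $1/\gamma>1$ not an integer, a fraction $1/\lceil1/\gamma\rceil$ of the capacity remains.

The main open case is $\gamma\le1/2$ for non-stabilizer protocols in which many nodes, or adaptively chosen nodes, take part in a service. Such protocols could use many weak measurements, and for them we prove only Theorem 3(a). Coding across a constant fraction of a slot's requests is also open, as is achievability under decoherence.

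## Appendix A: Proof of Lemma 1

Let $G$ be the union of $H_D$ and a graph attaining $L_D(\lambda)$. Its degree is at most $D_1=3D$. Fix a shortest path for each pair, and put $L=\sum_{i<j}\lambda_{ij}d_G(i,j)$. Then
$$2L\le(1-\epsilon)\sum_kr_k\le K,\qquad L\le h_D\lVert\lambda\rVert .$$
Let $x_v$ be the rate of requests whose path has $v$ as an interior vertex. Then $\sum_vx_v=L-\lVert\lambda\rVert$.

*Smoothing.* With $\mathbf A$ the adjacency matrix of $G$, let $\mu=\sum_{t\ge0}(\mathbf A/(2D_1))^tx$. Then
$$\mu_v\ge x_v,\qquad\sum_{v\sim u}\mu_v\le2D_1\mu_u,\qquad\sum_v\mu_v\le2L .$$
Call $i$ heavy if $\mu_i>\Gamma$. There are at most $2L/\Gamma$ heavy nodes, and each has $\lambda_i\le1$. This gives property 1.

*Replication.* Let $\eta=\epsilon r/12$, and make $n_v=1+\lfloor\mu_v/\eta\rfloor$ copies of each vertex $v$. Then
$$\sum_{v\sim u}n_v\le3D_1n_u,\qquad\sum_vn_v\le2K/\eta .$$
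Cut $[0,1)$ into $n_v$ equal intervals, one for each copy of $v$. A request without a heavy endpoint draws one uniform $\xi\in[0,1)$. At each interior vertex of its path, it uses the copy whose interval contains $\xi$. Each copy of $v$ then relays at rate at most $x_v/n_v\le\eta$.

On these walks, a copy of $u$ is adjacent to at most $n_v/n_u+2$ copies of each neighbor $v$, and to at most $D_1$ endpoints. Its degree is thus at most $6D_1$. A non-heavy endpoint $i$ has degree at most $3D_1n_i+D_1\le D_1(4+3\Gamma/\eta)$.

*Placement.* Give each copy of $v$ the size $2x_v/n_v+\beta$, where $\beta=\epsilon r\eta/8$. Each size is at most $3\eta=\epsilon r/4$. Give node $k$ the capacity $b_k=(1-\epsilon/2)r_k-\lambda_k\ge0$. Since $2\lVert\lambda\rVert=\sum_k\lambda_k$, the total size is at most
$$2L-2\lVert\lambda\rVert+\frac{\epsilon rK}4\le\sum_k\Big(b_k-\frac{\epsilon r}4\Big).$$
Place the copies one at a time on any node with room. If some copy fit nowhere, every node $k$ would be filled above $b_k-\epsilon r/4$, contradicting this bound. So all copies are placed, and each node hosts at most $1/\beta$ of them.

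Replace each copy by its host, and erase loops from the walks. Let $G^*$ consist of the edges of the resulting routes. Its degree is at most $6D_1/\beta+D_1(4+3\Gamma/\eta)=O(D\Gamma/(\epsilon r)^2)$, and property 2 holds. Route edges at $k$ are requested at rate $\lambda_k$ plus twice the rate relayed by $k$. This is at most $\lambda_k+b_k$, which is property 3. ∎

## Appendix B: Proof of Lemma 2

Let $a$ and $b$ be the qubits handed over by $i$ and $j$.

(a) Let $i'$ be the rest of node $i$. Measuring $a$ and $b$ leaves $i'$ with expected entropy at most $S(i')$. So $S(i)$ falls by at least
$$S(ai')-S(i')=S(a|i')\ge-S(a|b)\ge1-4\sqrt{1-F},$$
by (F1) and (F3). The expected fall is also nonnegative, because these are local steps. The same holds at $j$. All changes of single-node entropies that are not counted here or in some $c_k$ are nonpositive in expectation. This proves (a).

(b) Let $R'$ be the complement of $A\cup B\cup R$. In every pure state, (F1) gives
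$$I(A;B|R)=I(A;B|R')=S(B|R)+S(B|R').\tag{8}$$
Consider one step of the service, performed by node $k$, with $\chi$ as in (F2).

If $k\in A$, the last expression in (8) changes in expectation by
$$-[\chi(BR)-\chi(R)]-[\chi(BR')-\chi(R')]\le0 .$$
The case $k\in B$ is symmetric.

If $k\notin A\cup B$, then by (8) we may exchange $R$ and $R'$, and so assume that $k\notin R$. The expected change of $I(A;B|R)$ is
$$\chi(ABR)+\chi(R)-\chi(AR)-\chi(BR)\le\chi(ABR)\le\chi(\mathcal K\setminus\{k\}).$$
By purity, the right side is the expected decrease of $S(k)$ in this step.

Summing over the steps, the expected value of $I(A;B|R)$ just before the hand-over is at most $I(A;B|R)_\psi+\sum_{k\notin A\cup B}c_k$. At that moment $I(A;B|R)\ge0$. If a pair is handed over, (F1) also gives
$$I(A;B|R)\ge I(a;b|R)=S(a|R)-S(a|bR)\ge-2S(a|b).\tag{9}$$
By (F3), the expected value is at least $2e$. ∎

## Appendix C: Proof of Lemma 3

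Let $w_0=32\epsilon/(s^32^s)$, and let $G'$ join $a$ and $b$ when $w(a,b)\ge w_0$. By (6), its degree is at most $2M/w_0\le s^32^sM/\epsilon$. Put $G_\psi=G'\cup H_M$. Since (7) is linear in $(\Delta,e)$, we may assume that the coalition $T$ is fixed.

We first show the following. If $A,B\subseteq T$ are disjoint and $G'$ has no edge between them, then
$$I(A;B|R)_\psi\le2\epsilon\quad\text{for some }R\subseteq\mathcal K\setminus T.\tag{10}$$
By the chain rule there are sets $Z_{ab}\subseteq T\setminus\{a,b\}$ such that, for every $R\subseteq\mathcal K\setminus T$,
$$I(A;B|R)=\sum_{a\in A,\,b\in B}I(a;b|R\cup Z_{ab}).$$
In the definition of $w(a,b)$, the event $R_u\cap T=Z_{ab}$ has probability at least $\kappa(u)=\min\{u,1-u\}^{s-2}$. It is independent of $R_u\setminus T$, whose distribution does not depend on $a,b$. All terms are nonnegative, so
$$\int_0^1\kappa(u)\,\mathbb E\,I(A;B|R_u\setminus T)\,du\le\sum_{a\in A,\,b\in B}w(a,b)\le\frac{s^2w_0}4 .$$
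We have $\int_0^1\kappa=2^{2-s}/(s-1)$. Hence some $R$ has $I(A;B|R)\le s^32^sw_0/16=2\epsilon$, which is (10).

If $e\le\epsilon$, then (7) is trivial, so assume $e>\epsilon$. The nodes $i$ and $j$ must be connected in the subgraph $G'[T]$ induced by $T$. Otherwise, take $A$ to be the component of $i$ and $B=T\setminus A$. Then (10) and Lemma 2(b) would give $0\ge2e-2\epsilon$.

Let $d$ be the distance from $i$ to $j$ in $G'[T]$. For $1\le t<d$, let $V_t$ be the nodes of $T$ at distance $t$ from $i$. Let $A$ be those at smaller distance, and $B=T\setminus(A\cup V_t)$. No edge joins $A$ to $B$. By (10) and Lemma 2(b),
$$\sum_{k\in V_t}c_k\ge2(e-\epsilon).$$
The sets $V_t$ are disjoint, so Lemma 2(a) gives $\Delta\ge2d(e-\epsilon)$. Finally, $d\ge d_{G_\psi}(i,j)$. ∎

## Appendix D: Proof of Lemma 4

Fix a full record $y$ of the service, including its classical randomness. It determines a fixed circuit and its outcomes at each node $k$, and hence a local operator $A_k$. The state before the hand-over is proportional to $(\bigotimes_kA_k)\psi$. Let $\Delta_k(y)$ be the realized decrease of $S(k)$, including the hand-over, and let $e(y)$ be the realized yield. Then $(\Delta,e)$ is the mean of $(\sum_k\Delta_k(y),e(y))$.

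By (F4), the entropies along a fixed circuit do not depend on its outcomes. They cannot increase in expectation, so no $S(k)$ increases at any step. This holds in whatever order the nodes run their circuits. In particular, each $\Delta_k(y)$ is a nonnegative integer.

Suppose $k\notin\{i,j\}$ and $\Delta_k(y)=0$. Run the circuit of $k$ first. It leaves $S(k)$ unchanged, so by (F2) it leaves the state of the other nodes unchanged. Purifications are unique up to isometry, so $A_k\psi$ is proportional to $V_k\psi$, where $V_k$ is an isometry on the support of node $k$'s reduced state. Operators at different nodes commute. Omitting all such $A_k$ therefore changes neither the final entropies of the nodes nor the output pair.

Let $T=\{i,j\}\cup\{k:\Delta_k(y)\ge1\}$, so that $|T|\le2+\sum_k\Delta_k(y)$. Consider the service in which only the nodes of $T$ run their fixed circuits. By (F4), whatever the outcomes, it produces $(\bigotimes_{k\in T}A_k)\psi$ up to normalization and a known Pauli operator. If $y$ ends with a hand-over, nodes $i$ and $j$ undo that operator on the output qubits and hand them over. This service has cost $\sum_k\Delta_k(y)$ and yield $e(y)$. ∎

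## Appendix E: Proof of Proposition 1

Orient the $m$ requests of a group at random as $(i_l,j_l)$. Let $(a_l,b_l)$ be their outputs and $e_l$ their yields. Perform the hand-overs one after another. The yield is a convex function of the fidelity, and measuring other qubits preserves the mean fidelity. Lemma 2(a) therefore gives $\Delta\ge2\sum_le_l+\sum_kc_k$.

Run the construction of Lemma 5 from $X_0=\{i_1,\dots,i_m\}$, with sets $B$ of at most $sm$ nodes and threshold $2\epsilon m$. Again $|R_t|\le sM|X_{t-1}|/\epsilon$, so $|X|\le n(1+sM/\epsilon)^{\ell-1}$. Let $J=\{l:j_l\notin X\}$. Given $\psi$ and all the $i_l$, each index lies outside $J$ with probability at most $|X|/K$.

In (9), take $a$ and $b$ to be the collections of outputs with $l\in J$ and positive realized yield. Conditional entropy is subadditive, so $-S(a|b)\ge-\sum_lS(a_l|b_l)$, with the sum over these outputs. The proof of Lemma 2(b) then gives $\sum_{k\in R_t}c_k\ge2\sum_{l\in J}e_l-2\epsilon m$ for each $t$. Hence
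$$\Delta\ge2\ell\Big(\sum_{l\in J}e_l-\epsilon m\Big).$$

For a stabilizer protocol, Appendix D applies with all $2m$ endpoints placed in $T$. A component with $\Delta'\ge2\ell m$ satisfies the last inequality trivially, and any other has at most $(2\ell+2)m$ nodes. Summing over the groups and using (4) and (5) completes the proof. ∎
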